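\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\qmod}[1]{\mathit{QM}[#1]}
\newcommand{\st}{\mbox{s.t.}}
\newcommand{\dd}{\,{\tt d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Convergence of Polynomial Lower Approximations for Two-Stage
Stochastic Programs: A Variable Fixing Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhong, Cui and Nie that
sum-of-squares lower approximations of a recourse function converge in
$\mc{L}^1$ under the archimedean condition. The difficulty of that theorem
lies in Putinar's Positivstellensatz, which earlier proofs quote. We prove it
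by fixing the variables one at a time, and each step is justified by
expanding a single square. No maximal quadratic modules, separation theorems,
spectral theory or P\'olya's theorem are needed. The convergence holds for
every probability measure, and the recourse function may be discontinuous.
The original statement also asserts that the relaxations attain their optimal
values. We show that this clause is false in general, and prove it under two
extra hypotheses, neither of which can be dropped.
\end{abstract}

\noindent
{\bf Keywords:} two-stage stochastic programs, recourse function,
quadratic module, Positivstellensatz

\noindent
{\bf MSC Classification:} 90C23, 90C15, 13J30

\section{Introduction}

In a two-stage stochastic program, a decision $x\in\re^{n_1}$ is taken before
a random vector $\xi\in\re^{n_0}$ is observed, and a correction
$y\in\re^{n_2}$ is chosen afterwards. One minimizes
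$f_1(x)+\mathbb{E}[f_2(x,\xi)]$ subject to $g_1(x)\ge 0$, where $\xi$
satisfies $g_0(\xi)\ge0$ and the {\it recourse function} is
\begin{equation}\label{eq:recourse}
\left\{\begin{array}{rl}
f_2(x,\xi)\coloneqq\min\limits_{y\in\re^{n_2}} & F(x,y,\xi)\\
\st & g_2(x,y,\xi)\ge 0.
\end{array}\right.
\end{equation}
Here $F$ is a polynomial and $g_0,g_1,g_2$ are finite tuples of polynomials.
Write $g=(g_0,g_1,g_2)$ and
\[
K\coloneqq\{(x,y,\xi): g(x,y,\xi)\ge0\},\qquad
\mc{F}\coloneqq\{(x,\xi): (x,y,\xi)\in K\mbox{ for some }y\}.
\]

Since $f_2$ is usually nonconvex and has no closed form, Zhong, Cui and Nie
\cite{ZCN} replace it by a polynomial that lies below it. Given a probability
measure $\nu$ on $\mc{F}$ and an order $k$ with $2k\ge\deg(F)$, they compute
this polynomial from the sum-of-squares (SOS) relaxation
\begin{equation}\label{eq:sos}
\left\{\begin{array}{rl}
v_k\coloneqq\sup\limits_{p\in\re[x,\xi]} & \int_{\mc{F}}p\dd\nu\\
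\st & F-p\in\qmod{g}_{2k},
\end{array}\right.
\end{equation}
where $\qmod{g}_{2k}$ is the truncated quadratic module of $g$. Their main
theorem \cite[Theorem~4.1]{ZCN} assumes that $\qmod{g}$ is archimedean and
$f_2$ is continuous. It states that \eqref{eq:sos} has an optimizer $p^{(k)}$
for large $k$, and that $p^{(k)}\to f_2$ in $\mc{L}^1(\nu)$. For measures
with a density, Lasserre \cite{Las10} had obtained $\mc{L}^1$ convergence of
nearly optimal solutions, without continuity, by duality for linear programs
over measures. See also \cite{HenLas12}.

These proofs combine polynomial approximation with Putinar's
Positivstellensatz \cite{Put93}, which says that a polynomial positive on $K$
lies in $\qmod{g}$. The second ingredient carries the difficulty. Indeed,
when $x$ and $\xi$ are absent, the convergence of $v_k$ is just Putinar's
theorem for nonempty $K$. A simpler proof of the convergence theorem must
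therefore simplify this step.

There are four established routes to Putinar's theorem. The original one
\cite{Put93} uses separation of convex sets and the spectral theorem for
commuting operators. Burgdorf, Scheiderer and Schweighofer \cite{BSS12} use
separation, the Krein--Milman theorem and the Taylor polynomials of
$\sqrt{1-t}$. Schweighofer \cite{Sch05} and Averkov \cite{Ave13} reduce the
claim to P\'olya's theorem by means of penalty polynomials. The route closest
to ours is Marshall's elementary proof \cite[Theorem~5.4.4]{Mar08} of
Jacobi's theorem \cite{Jac01}; see also \cite[\S3.7]{Lau09}. It takes a
maximal proper quadratic module by Zorn's lemma, shows that this module is a
semiordering, and builds a real ring homomorphism from it. This yields a
certificate with a denominator, which a final descent removes. The recent
papers \cite{Opt26,HVZ26,ZG26} pursue degree bounds, which we do not address.

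Our observation is that the computation in Marshall's final descent can do
the whole job. It shows that the equation $h=c$, where $c$ is the supremum of
the certified lower bounds of a polynomial $h$, can be imposed without making
$-1$ certifiable. Imposing such an equation for $h$ and then for each
coordinate leaves a single point. That point lies in $K$, and $h$ takes the
value $c$ there. The computation is borrowed. The contribution is this use of
it, which we have not found in the literature.

The resulting proof has the following features.
\begin{itemize}
\item[(a)] It keeps one step of Marshall's descent and discards maximal
modules, semiorderings and the construction of a homomorphism. Positivity
certificates come from the least upper bound property of $\re$ and one
displayed inequality.
\item[(b)] It is self-contained when ``archimedean'' has either of its usual
meanings, (A1) or (A2) below. The definition in \cite{ZCN} is a third,
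equivalent one. Converting it requires the Krivine--Stengle theorem, which is
used for nothing else.
\item[(c)] It gives the convergence statement of \cite{ZCN} for every $\nu$,
without the continuity assumption. The existence of optimizers cannot be
proved as stated, because it is false. We give counterexamples and a
corrected version.
\end{itemize}

After fixing notation, we construct positivity certificates in
Section~\ref{sc:fix} and prove the convergence theorem in
Section~\ref{sc:conv}. Section~\ref{sc:solv} deals with the existence of
optimizers, and Section~\ref{sc:con} concludes.

\section*{Notation and Preliminaries}

Let $\re[w]$ be the ring of real polynomials in $w=(w_1,\ldots,w_\ell)$, and
let $\Sigma[w]$ be its cone of sums of squares. In the application,
$w=(x,y,\xi)$. A {\it quadratic module} is a set $M\subseteq\re[w]$ that
contains $1$ and is closed under addition and under multiplication by
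squares. It is {\it proper} if $-1\notin M$, that is, if it contains no
negative constant. We write
\[
a\le_M b\quad\mbox{if}\quad b-a\in M.
\]
Such inequalities can be chained, added, and multiplied by squares, in
particular by nonnegative constants. A tuple $h=(h_1,\ldots,h_m)$ generates
the quadratic module
\[
\qmod{h}\coloneqq
\{\sigma_0+h_1\sigma_1+\cdots+h_m\sigma_m:\ \sigma_i\in\Sigma[w]\},
\]
whose elements are nonnegative wherever $h\ge0$. Requiring each summand to
have degree at most $2k$ defines $\qmod{h}_{2k}$, as in \cite[(1.9)]{ZCN}.
These truncations increase with $k$ and exhaust $\qmod{h}$.

A quadratic module $M$ is {\it archimedean} if one of the following
equivalent conditions holds.
\begin{itemize}
\item[(A1)] For every $h\in\re[w]$ there is a constant $N>0$ with $h\le_M N$.
\item[(A2)] There is a constant $R>0$ with $\|w\|^2\le_M R$.
\item[(A3)] There is $\theta\in M$ such that $\{w:\theta(w)\ge0\}$ is compact.
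\end{itemize}
We work with (A1), while \cite{ZCN} uses (A3). The equivalence is classical,
and its proof is recalled in Section~\ref{ssc:arch}. All measures are Borel
measures.

\section{Positivity Certificates via Variable Fixing}\label{sc:fix}

This section proves that polynomials positive on $K$ belong to $\qmod{g}$.

\subsection{Fixing one polynomial at a time}

A small example shows that the best certified lower bound of a polynomial
need not itself be certified.

\begin{example}\label{ex:toy}
Let $\ell=1$ and $M=\qmod{-w^2}$. For every $\varepsilon>0$,
\[
w+\varepsilon=\frac{(w+2\varepsilon)^2-w^2}{4\varepsilon}\in M.
\]
However, $w\notin M$. An identity $w=\sigma_0-w^2\sigma_1$ would give
$\sigma_0(0)=0$ and $\sigma_0'(0)=1$, which is impossible for $\sigma_0\ge0$.
\end{example}

Nevertheless, this bound can always be imposed as an equation.

\begin{lemma}\label{lem:fix}
Let $M$ be a proper archimedean quadratic module and let $h\in\re[w]$. Then
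$c\coloneqq\sup\{r\in\re: r\le_M h\}$ is finite, and $M+(h-c)\,\re[w]$ is
again a proper archimedean quadratic module.
\end{lemma}

\begin{proof}
By (A1), $-C\le_M h\le_M C$ for some constant $C$. If $r\le_M h$, then
$C-r\in M$, so $r\le C$ by properness. Hence $c$ is finite. Put
$e\coloneqq h-c$, so that $e+\varepsilon\in M$ for every $\varepsilon>0$.

The set $M+e\,\re[w]$ is a quadratic module, and it inherits (A1) from $M$.
Suppose it contains $-1$. Then $1\le_M es$ for some $s\in\re[w]$. Choose
$N>0$ with $es^2\le_M N$, and then $N'>0$ with $(N-s)^2\le_M N'$. For
$\varepsilon\coloneqq N/(2N')$ we get
\begin{equation}\label{eq:key}
\begin{aligned}
0\ \le_M\ (e+\varepsilon)(N-s)^2
&\ =\ N^2e-2N\,es+es^2+\varepsilon(N-s)^2\\
&\ \le_M\ N^2e-2N+N+N/2.
\end{aligned}
\end{equation}
Dividing by $N^2$ gives $c+1/(2N)\le_M h$, which contradicts the definition
of $c$.
\end{proof}

\begin{theorem}[Putinar]\label{thm:put}
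Suppose $M=\qmod{g}$ is archimedean. If $h\in\re[w]$ is positive on
$K=\{w:g(w)\ge0\}$, then $h\in M$.
\end{theorem}

\begin{proof}
If $-1\in M$, then $h=(h+N)+N\cdot(-1)\in M$ for large $N$. Otherwise, apply
Lemma~\ref{lem:fix} to $h,w_1,\ldots,w_\ell$ in turn, each time with the
module produced by the previous step. This gives
$c=\sup\{r:r\le_M h\}$ and a point $a\in\re^\ell$ such that
\[
M'\coloneqq M+(h-c)\,\re[w]+(w_1-a_1)\,\re[w]+\cdots+(w_\ell-a_\ell)\,\re[w]
\]
is proper. For $b\in M'$, the difference $b(a)-b$ lies in the ideal generated
by the $w_i-a_i$. So the constant $b(a)$ lies in $M'$, and hence $b(a)\ge0$.
Taking for $b$ the entries of $g$ shows that $a\in K$. Taking $b=c-h$ then
shows that $c\ge h(a)>0$. Thus $r\le_M h$ for some $r>0$, and $h\in M$.
\end{proof}

The expansion \eqref{eq:key} is essentially the one that removes the
denominator in \cite[Theorem~5.4.4]{Mar08}. It also mirrors the familiar fact
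that the bottom of the numerical range of a self-adjoint operator belongs to
its spectrum.

\subsection{The archimedean condition}\label{ssc:arch}

Nothing in this subsection is new. The last implication follows Berr and
W\"ormann \cite{BW01}, in the form of \cite[Lemma~9]{Ave13}. It uses this
case of the Krivine--Stengle theorem \cite{Kri64,Ste74}: {\it if
$b,\theta\in\re[w]$ and $b>0$ on $\{\theta\ge0\}$, then $sb=1+t$ for some
$s,t\in\qmod{\theta}$.}

\begin{prop}\label{prop:arch}
For a quadratic module $M$, conditions {\rm(A1)--(A3)} are equivalent.
\end{prop}

\begin{proof}
The implications (A1)$\Rightarrow$(A2)$\Rightarrow$(A3) are immediate.

Assume (A2). The polynomials $h$ with $h^2\le_M N$ for some $N>0$ include the
constants and the variables. If $a^2\le_M N$ and $b^2\le_M N'$, then
\[
(a+b)^2\le_M 2a^2+2b^2\le_M 2N+2N',\qquad (ab)^2\le_M Nb^2\le_M NN'.
\]
So every polynomial has this property, and $2h\le_M 1+h^2$ gives (A1).

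Assume (A3). Choose $R>0$ such that $b\coloneqq R-\|w\|^2$ is positive on
$\{\theta\ge0\}$, and write $sb=1+t$ with $s,t\in M$. Since $1+t$ and
$(1+t)b=sb^2$ lie in $M$, we have $(1+t)\qmod{b}\subseteq M$. The module
$\qmod{b}$ satisfies (A2), hence (A1), so $N-t\in\qmod{b}$ for some $N>0$.
Now (A2) follows from
\[
R(1+N/2)^2-\|w\|^2=(1+t)b+t\|w\|^2+R(1+t)(N-t)+R(N/2-t)^2\in M. \qedhere
\]
\end{proof}

\section{Convergence of the SOS Relaxations}\label{sc:conv}

It remains to find polynomials slightly below $f_2$. For continuous $f_2$,
the Weierstrass theorem supplies them, as in \cite{ZCN}, and the next lemma
can be skipped. The lemma covers the general case by combining two classical
devices, the Pasch--Hausdorff envelope and Bernstein polynomials.

\begin{lemma}\label{lem:low}
Let $\mc{F}\subseteq\re^d$ be nonempty and compact, with $d\ge1$, and let
$\varphi:\mc{F}\to\re$ be bounded and lower semicontinuous. There are
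polynomials $q_j$, uniformly bounded on $\mc{F}$, such that $q_j<\varphi$ and
$q_j\to\varphi$ at every point of $\mc{F}$.
\end{lemma}

\begin{proof}
After an affine change of variables, $\mc{F}\subseteq[0,1]^d$. The function
\[
\varphi_j(u)\coloneqq\min_{z\in\mc{F}}\ \big(\varphi(z)+j\|u-z\|\big)
\]
is $j$-Lipschitz on $\re^d$, and $\min\varphi\le\varphi_j\le\varphi$ on
$\mc{F}$. For $u\in\mc{F}$, a minimizer $z_j$ satisfies
$j\|u-z_j\|\le\varphi(u)-\min\varphi$, so $z_j\to u$. Since
$\varphi_j(u)\ge\varphi(z_j)$, semicontinuity gives
$\varphi_j(u)\to\varphi(u)$.

For $u\in[0,1]^d$, let $Z_u$ be the average of $j^4$ independent random
vectors in $\{0,1\}^d$, each with independent entries and mean $u$. Then
$b_j(u)\coloneqq\mathbb{E}[\varphi_j(Z_u)]$ is a polynomial in $u$, and
\[
|b_j(u)-\varphi_j(u)|\le j\,\big(\mathbb{E}\|Z_u-u\|^2\big)^{1/2}
\le\sqrt d/(2j).
\]
Take $q_j\coloneqq b_j-\sqrt d/j$.
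\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Suppose $\qmod{g}$ is archimedean, and let $\nu$ be any probability measure
on $\mc{F}$. Then \eqref{eq:sos} is feasible for all large $k$, and $v_k$
increases to the finite limit $\int_{\mc{F}}f_2\dd\nu$. If the $p^{(k)}$ are
optimizers of \eqref{eq:sos}, or merely feasible points with
$v_k-\int_{\mc{F}}p^{(k)}\dd\nu\to0$, then
\[
\int_{\mc{F}}|f_2-p^{(k)}|\dd\nu\to0\quad\mbox{as}\quad k\to\infty.
\]
\end{theorem}

\begin{proof}
The set $K$ is compact by (A3). So $\mc{F}$ is compact and $f_2$ is bounded
on it. Each sublevel set $\{(x,\xi)\in\mc{F}: f_2\le r\}$ is the projection
of the compact set $K\cap\{F\le r\}$, so $f_2$ is lower semicontinuous. Every
feasible $p$ satisfies $p\le f_2$ on $\mc{F}$, and therefore
\begin{equation}\label{eq:gap}
\int_{\mc{F}}|f_2-p|\dd\nu=\int_{\mc{F}}f_2\dd\nu-\int_{\mc{F}}p\dd\nu.
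\end{equation}
In particular, the nondecreasing sequence $v_k$ is at most
$\int_{\mc{F}}f_2\dd\nu$.

Take $q_j$ from Lemma~\ref{lem:low} with $\varphi=f_2$. On $K$ we have
$F-q_j\ge f_2-q_j>0$. By Theorem~\ref{thm:put}, each $q_j$ is feasible for
all large $k$, so $\lim_k v_k\ge\int_{\mc{F}}q_j\dd\nu$. The right side tends
to $\int_{\mc{F}}f_2\dd\nu$ by bounded convergence. The last claim now
follows from \eqref{eq:gap}.
\end{proof}

The proof only uses that the truncations increase and exhaust $\qmod{g}$. It
therefore also applies to the truncation $\{h\in\qmod{g}:\deg(h)\le2k\}$
written in \cite[\S4.1]{ZCN}, and to separate degree bounds on $x$ and $\xi$
as in \cite[Corollary~4.2]{ZCN}. Substituting a fixed scenario for $\xi$
gives the convergence in \cite[Theorem~4.4]{ZCN}. Lemma~\ref{lem:low} and
bounded convergence alone give \cite[Theorems~2.2 and~2.4]{ZCN}.

\section{Solvability of the SOS Relaxations}\label{sc:solv}

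In \cite{ZCN}, an optimizer of \eqref{eq:sos} is inferred from closedness of
the feasible set and boundedness of the objective. These properties do not
suffice. Both examples below satisfy all hypotheses of
\cite[Theorem~4.1]{ZCN}, yet no relaxation has an optimizer, under either
definition of the truncation. In both, $x,y,\xi$ are scalars,
$\mc{F}=[-1,1]^2$, and summing the entries of $g$ verifies (A2).

\begin{example}\label{ex:dirac}
Let $g=(1-\xi^2,\,1-x^2,\,1-y^2)$ and $F=xy$, so that $f_2=-|x|$. Let $\nu$
be the Dirac measure at the origin. For $\varepsilon>0$, the identity
\[
xy+\varepsilon+\frac{x^2}{4\varepsilon}
=\frac{(x+2\varepsilon y)^2}{4\varepsilon}+\varepsilon(1-y^2)
\]
shows that $p=-\varepsilon-x^2/(4\varepsilon)$ is feasible. Hence $v_k=0$ for
every $k\ge1$. An optimizer would satisfy $p(0,0)=0$ and $p(x,0)\le-|x|$ on
$[-1,1]$, which no differentiable function does.
\end{example}

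Requiring the support of $\nu$ to be all of $\mc{F}$ does not repair the
claim.

\begin{example}\label{ex:thin}
Let $g=(1-\xi^2,\,1-x^2,\,-y^2)$ and $F=y$, so that $f_2=0$. Let $\nu$ be
uniform on $\mc{F}$. By Example~\ref{ex:toy}, every negative constant is
feasible, so $v_k=0$ for every $k\ge1$. An optimizer would be nonpositive on
$\mc{F}$ with integral zero, so it would be the zero polynomial. Then
$y\in\qmod{g}$, and setting $x=\xi=0$ contradicts Example~\ref{ex:toy}.
\end{example}

Excluding these two kinds of degeneracy restores the claim. The proof adapts
the standard argument for closedness of truncated quadratic modules; see
\cite{Lau09,Mar08}.

\begin{prop}\label{prop:solv}
In Theorem~\ref{thm:main}, assume also that $K$ has nonempty interior and
that no nonzero polynomial in $(x,\xi)$ vanishes $\nu$-almost everywhere.
Then \eqref{eq:sos} has an optimizer whenever it is feasible, in particular
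for all large $k$.
\end{prop}

\begin{proof}
Fix $k$ and a maximizing sequence $p_j$. By \eqref{eq:gap}, it is bounded in
$\mc{L}^1(\nu)$. By hypothesis, this is a norm on the polynomials in
$(x,\xi)$ of degree at most $2k$, so the coefficients of $p_j$ are bounded.
Let $h_0=1$, and let $h_1,\ldots,h_m$ be the nonzero entries of $g$ of degree
at most $2k$. Let $m_i(w)$ be the vector of monomials of degree at most
$k-\deg(h_i)/2$, and write
\[
F-p_j=\sum_{i=0}^m h_i\,m_i^TG_{ij}m_i
\]
with positive semidefinite matrices $G_{ij}$. Integration over $K$ with
respect to Lebesgue measure shows that
$\sum_i\operatorname{trace}(A_iG_{ij})$ is bounded in $j$, where
$A_i\coloneqq\int_K h_i\,m_im_i^T\dd w$. Each $A_i$ is positive definite,
because $K$ has interior points and $h_i$ is a nonzero polynomial that is
nonnegative on $K$. Hence the $G_{ij}$ are bounded. Along a subsequence,
$p_j$ and all $G_{ij}$ converge, and the limit of $p_j$ is feasible with
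value $v_k$.
\end{proof}

Example~\ref{ex:dirac} satisfies the first extra hypothesis and
Example~\ref{ex:thin} satisfies the second, so neither can be omitted.

\section{Conclusions}\label{sc:con}

The convergence of SOS lower approximations of a recourse function follows
from classical polynomial approximation and the inequality \eqref{eq:key},
used once for the polynomial to be certified and once for each variable. It
requires neither continuity of the recourse function nor any condition on the
probability measure. Exact optimizers may fail to exist, but nearly optimal
solutions exist at all large orders and converge in $\mc{L}^1$. The argument
is qualitative and gives no rate of convergence.

\end{document}
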